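\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\Piv}{\mathit{Piv}}
\newcommand{\Fls}{\mathit{Fls}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Wit}{\textsc{Witness}}
\newcommand{\Gone}{\ensuremath{\mathbf{G}_1}}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textit{#1:}}{\hfill$\square$\par\medskip}
\begin{document}

\title{The Complexity Of Recovering A Witness\\ From Re-used D-sequents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A derivation of dependency sequents (D-sequents) shows that quantified
clauses of a CNF formula are redundant. It can thus prove that a
satisfying assignment exists without displaying one. We ask how hard it
is to find the assignment when the derivation is given and D-sequents
may be re-used. For derivations obeying a syntactic safety condition
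that guarantees soundness, the problem is PLS-complete. It remains so
if one uses only satisfied clauses, blocked clauses and joins. For
derivations that respect a fixed variable order, the answer depends on
the order constraints of D-sequents: the problem is polynomial without
them and PLS-complete with them. Finally, if auxiliary clauses with new
variables are allowed, safe derivations are polynomially equivalent to
the quantified sequent calculus \Gone\ as a system for proving
redundancy.
\end{abstract}

\section{Introduction}
Quantifier Elimination (QE) turns a formula $\exists X[F(X,Y)]$, with
$F$ in CNF, into an equivalent quantifier-free formula $F^*(Y)$.
Goldberg and Manolios~\cite{gm13} do this by adding implied clauses to
$F$ until all clauses with quantified variables can be proved
redundant. The lines of such a proof are called \textbf{D-sequents}.
In~\cite{g18}, Goldberg equips a D-sequent with an \textbf{order
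constraint}, which lists the clauses that the proof relies on. The
purpose is to derive a D-sequent once and re-use it many times. A solver
based on this idea is described in~\cite{g19}.

Suppose that $F^*(y)=1$. The derivation then shows that $F(x,y)=1$ for
some $x$, but it does not name $x$. In applications this
\textbf{witness} is often needed, for instance as a counterexample or as
the output of a function being synthesized. We study the following
question. \emph{Given the derivation, how hard is it to find a witness?}

In~\cite{gm12}, not having to produce a satisfying assignment is
presented as an advantage of D-sequents, by analogy with primality
testing and factoring. To our knowledge, it has not been asked whether a
derivation can actually hide the assignment. One might expect that it
cannot. The only rule that calls for changing an assignment is the
removal of a blocked clause~\cite{kul}, and such a removal is undone by
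flipping one variable~\cite{jb}. Witnesses can be extracted in
polynomial time even from QRAT satisfaction proofs~\cite{hsb}, which
generalize blocked clause elimination and allow new variables.

We show that re-use changes the picture. A D-sequent is a procedure that
repairs a falsified clause, and re-using it amounts to calling that
procedure again. A short derivation can then describe an exponentially
long local search. The resulting complexity is exactly that of the class
PLS (Polynomial Local Search)~\cite{jpy}. Our upper bounds concern
\emph{safe} derivations, where one repair cannot destroy the condition
needed by a later one. Some such restriction is necessary
(Example~\ref{ex:safe}). Our hard instances are also derivations in the
calculus exactly as published.\footnote{All results are about
derivations. We make no claim about which derivations a particular
search procedure, such as $\mathit{DCDS}^+$ of~\cite{g18}, will find.}

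The contribution of this paper is threefold. First, we prove that
finding a witness from a safe derivation is PLS-complete
(Sections~\ref{sec:wit}--\ref{sec:hard}). Hardness needs only satisfied
clauses, blocked clauses and joins. It follows that QRAT satisfaction
proofs do not polynomially simulate these three rules unless PLS has
polynomial-size circuits. Second, we determine the effect of order
constraints on derivations that respect a fixed variable order. Without
them a witness can be found in polynomial time, and with them the
problem is PLS-complete. Third, we show that, with auxiliary clauses and
new variables, safe derivations prove redundancy as efficiently as the
calculus \Gone\ of~\cite{kp}, and no more efficiently, up to a
polynomial (Section~\ref{sec:g1}).

The connection between \Gone\ and PLS is well known~\cite{bk,cm}. The
closest earlier result is that of Ko{\l}odziejczyk and Thapen~\cite{kt},
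who proved that the linear dominance system, used to certify symmetry
breaking, is equivalent to \Gone. The same is now known for implicit
resolution~\cite{fgpr,pt}. We take from these papers the passage from a
\Gone-proof to a provably correct reduction to local search. Their
systems come with an explicit ordering of assignments or with a circuit
describing an exponentially long proof. D-sequents have neither. The new
step here is to carry out local search by re-using proofs that clauses
are blocked.

\section{Basic Definitions}
\label{sec:basic}
A clause is a set of literals with no two opposite ones, and a CNF
formula is a set of clauses. The sets $X$ and $Y$ consist of the
quantified and free variables respectively. An \textbf{$X$-clause} is a
clause with a variable of $X$. We identify a partial assignment $q$ with
the set of literals it makes true, and write $\Vars(q)$ for its
variables. If $q$ does not satisfy a clause $C$, then $C_q$ is $C$
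without the literals falsified by $q$. By $\neg C$ we denote the
smallest assignment falsifying $C$. A \textbf{point} is a full
assignment. The set of clauses of $F$ falsified by a point $p$ is
denoted by $\Fls(p)$.

\begin{definition}
Two clauses, or two assignments, are \textbf{resolvable} on $v$ if they
have opposite literals of $v$ and of no other variable. Their
\textbf{resolvent} is their union without the literals of $v$.
\end{definition}

\begin{definition}
A set $G\subseteq F$ of $X$-clauses is \textbf{redundant} in
$\exists X[F]$ if $\exists X[F]\equiv\exists X[F\setminus G]$.
\end{definition}

\begin{definition}
\label{def:lo}
Let $N:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^n-1\}$ be
circuits, $n\ge1$. A string $s$ is a \textbf{local optimum} if
$V(N(s))\le V(s)$. \textbf{PLS} is the class of NP search problems that
reduce in polynomial time to finding a local optimum of given $N,V$.
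\end{definition}

The original definition~\cite{jpy} also has a polynomial-time set of
feasible strings, closed under $N$, and an initial feasible string. It
reduces to ours by making the values of feasible strings positive,
giving all other strings value 0, and sending the latter to the initial
string.

\section{Derivations And Certificates}
\label{sec:der}
In this section, we recall the rules of~\cite{g18} and introduce the
safety condition. The formula $\exists X[F]$ is fixed throughout a
derivation.\footnote{We omit the rule of~\cite{g18} that carries a
D-sequent over to a formula extended by implied clauses, because a new
clause can unblock an old one. For example, $x$ is blocked in
$x\wedge y$, which implies $\overline x\vee y$. But $x$ is not redundant
in the equivalent formula $\exists x[x\wedge(\overline x\vee y)]$. So we
assume that implied clauses are added first.}

\begin{definition}
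A \textbf{D-sequent} is a record $(q,H)\to C$. Its \textbf{target} $C$
is an $X$-clause of $F$, its \textbf{conditional} $q$ is an assignment,
and its \textbf{order constraint} $H$ is a subset of $F\setminus\{C\}$.
A list of D-sequents $S_i=((q_i,H_i)\to C_i)$, $i=1,\dots,k$, is
\textbf{consistent} if no two conditionals have opposite literals and
$C_j\notin H_i$ whenever $j\ge i$.
\end{definition}

Informally, the D-sequent says that $C$ can be dropped in subspace $q$
as long as $H$ is present. Our lists are written in the order of repair,
which is the reverse of the order of removal used in~\cite{g18}.

\begin{definition}
A \textbf{derivation} is a sequence of D-sequents, called lines, each
obtained from earlier lines by one of the following rules.
\begin{description}
\item[A1.] Derive $(\{\ell\},\emptyset)\to C$ for a literal $\ell\in C$.
\item[A2.] Derive $(q,\{B\})\to C$ if $q$ satisfies neither $B$ nor $C$,
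  $C_q$ is an $X$-clause, and $B_q\subseteq C_q$.
\item[A3.] Let $v\in X$ be a variable of $C$, called the \textbf{pivot}.
  Let $C_1,\dots,C_k$ be all clauses of $F$ resolvable with $C$ on $v$
  (possibly $k=0$). From a consistent list $S_1,\dots,S_k$ with these
  targets, derive $(\bigcup_i q_i,\bigcup_i H_i)\to C$, provided that
  $C\notin\bigcup_i H_i$.
\item[Join.] From $(q',H')\to C$ and $(q'',H'')\to C$, where $q',q''$
  are resolvable with resolvent $q$, derive $(q,H'\cup H'')\to C$.
\item[Subst.] From a consistent list $S_1,S_2$ with $C_1\in H_2$, derive
  the D-sequent
  $(q_1\cup q_2,\,H_1\cup(H_2\setminus\{C_1\}))\to C_2$.
\end{description}
$\Piv(S)$ is the set of pivots used in line $S$ and in the lines on
which it depends.
\end{definition}

Rules A1--A3 give the three kinds of atomic D-sequents of~\cite{g18}.
Subst is the transformation used there to relax an order constraint. The
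rules need a side condition.

\begin{example}
\label{ex:safe}
Let $F=x_0\wedge(\overline x_0\vee x_1)\wedge(\overline x_0\vee x_2)
\wedge(\overline x_1\vee\overline x_2)$. A1 and A3 with pivot $x_1$ give
$(\{x_2=0\},\emptyset)\to\overline x_0\vee x_1$. Symmetrically, we get
$(\{x_1=0\},\emptyset)\to\overline x_0\vee x_2$. Now A3 gives
$(\{x_1=0,x_2=0\},\emptyset)\to x_0$. Yet $F$ is unsatisfiable, while
the all-zero point satisfies $F\setminus\{x_0\}$. Here each premise
flips a variable on which the other is conditioned.
\end{example}

\begin{definition}
A derivation is
\begin{itemize}
\item \textbf{safe} if, in every use of A3 and Subst,
  $\Piv(S_i)\cap\Vars(q_j)=\emptyset$ for $i<j$, and the pivot of a use
  of A3 is assigned by none of its $q_j$;
\item \textbf{strict} if $\Vars(q)\cap\Piv(S)=\emptyset$ for every line
  $S$ with conditional $q$;
\item \textbf{ordered} if there is a linear order of the variables such
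  that, in every line $S$, all variables of the conditional precede all
  variables of $\Piv(S)$;
\item \textbf{robust} if no order constraint contains an $X$-clause.
\end{itemize}
\end{definition}

Ordered derivations are strict, and strict ones are safe. All four
properties can be checked in polynomial time. The third models branching
in a static variable order, and the fourth is taken from~\cite{g18}.

\begin{definition}
A point $p$ is \textbf{admissible} for a line $S=((q,H)\to C)$ if it
extends $q$ and satisfies $H$. A \textbf{repair} of $p$ for $S$ is a
point $p'$ that differs from $p$ only on $\Piv(S)$ and has
$\Fls(p')\subseteq\Fls(p)\setminus\{C\}$.
\end{definition}

\begin{definition}
A \textbf{certificate} for $G\subseteq F$ is a safe derivation together
with a consistent list of its lines whose conditionals are empty and
whose targets are the clauses of $G$. It is \textbf{tree-like} if every
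line is used at most once, as a premise or as a member of this list.
\end{definition}

\begin{proposition}
\label{prop:sound}
For every line of a safe derivation, every admissible point has a
repair. If $G$ has a certificate, then $G$ is redundant in
$\exists X[F]$.
\end{proposition}

All proofs are in the appendix. Proposition~\ref{prop:sound} implies
that the lines of a safe derivation hold in the sense of~\cite{g18}. In
a strict derivation a repair stays in subspace $q$, so the notion of
virtual redundancy from~\cite{g18} is not needed.

\section{The Witness Problem}
\label{sec:wit}
In this section, we state the problem and give the upper bounds.

\begin{definition}
The input of \Wit\ is a formula $\exists X[F]$, a certificate for a set
$G\subseteq F$, and a point $p$ satisfying $F\setminus G$. The task is
to find a point that satisfies $F$ and agrees with $p$ on $Y$.
\end{definition}

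If $G$ is the set of all $X$-clauses, then $F\setminus G$ is the result
$F^*$ of QE, and this is the question of the introduction. If $|G|=1$,
the task is to undo the removal of one clause.

\begin{proposition}
\label{prop:pls}
\Wit\ is in PLS.
\end{proposition}

\begin{proposition}
\label{prop:easy}
\Wit\ is solvable in polynomial time if the certificate is a) tree-like,
or b) both ordered and robust.
\end{proposition}

Part b) allows unlimited re-use. It holds because the repairs can be
rescheduled so that each line is processed at most once.

\section{A Formula That Performs Local Search}
\label{sec:formula}
Given $N$ and $V$ as in Definition~\ref{def:lo}, we build a formula $M$
whose satisfying assignments contain a local optimum. The circuits may
read free variables $Y$ as parameters. All other variables of $M$ are
quantified.

\subsection{Doubling}
Let $N'(a)=a$ if $a$ is a local optimum and $N'(a)=N(a)$ otherwise. Let
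$R_i(a,b)$ state that either $b$ is a local optimum, or $a$ is not a
local optimum and $V(b)\ge V(a)+2^i$. Directly from this definition,
\begin{equation}
\label{eq:R}\tag{R}
\begin{gathered}
R_0(a,N'(a)),\qquad
R_{i-1}(a,m)\wedge R_{i-1}(m,b)\Rightarrow R_i(a,b),\\
R_n(a,b)\Rightarrow b\text{ is a local optimum}.
\end{gathered}
\end{equation}
Formula $M$ has levels $0,\dots,n$. Level $i$ finds $b_i$ with
$R_i(a_i,b_i)$ by running a single copy of level $i-1$ twice, as in
Savitch's recursion~\cite{sav}. This takes seven \textbf{phases}: load,
run, store, test, load, run, store.

\subsection{Sequencers}
A \textbf{sequencer} activates the phases in turn. It has disjoint sets
$U_1,\dots,U_7$ of variables called \textbf{flags}, one set per phase.
Its clauses are divided into \textbf{goals} and \textbf{links}. We use
two sequencers.

In the \textbf{chain sequencer}, $U_t=\{u_t\}$. The goals are the unit
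clauses $u_1,\dots,u_7$. The links are $\overline u_{t}\vee u_{t'}$ for
$t'<t$.

In the \textbf{ticket sequencer}, $U_t=\{u_{1t},\dots,u_{7t}\}$ for
$t\le6$ and $U_7=\{u_*\}$. We write $u_{j7}$ for $u_*$, whatever $j$
is. The goals are $u_{j1}\vee\dots\vee u_{j7}$ for $j=1,\dots,7$. The
links are
\[
\overline u_{jt}\vee\overline u_{j't}\quad(j\ne j',\ t\le6),\qquad
\overline u\vee\bigvee\nolimits_{w\in U_{t-1}}w\quad(u\in U_t,\ t\ge2).
\]

\begin{remark}
With the chain sequencer, order constraints will enforce the order of
the phases. In a strict derivation without order constraints, the
premises of A3 can be repaired in any order, so no premise can count on
being first. With the ticket sequencer, a goal looks at the flags of the
other goals and takes the next free phase. The pigeonhole principle
ensures that the last phase is reached.
\end{remark}

\subsection{The formula}
We use $n$-bit registers $a_i,b_i$ for $0\le i\le n$ and $m_i$ for
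$1\le i\le n$. Every level $i\ge1$ has a \textbf{switch} variable $h_i$
and its own copy of the chosen sequencer, whose set of goals is $T_i$.

A circuit is encoded with a new variable for each gate. A gate has at
most two inputs, which are distinct variables. For each assignment to
these inputs, one clause states the value of the gate under that
assignment. Outputs are gates. Let $E_0$ encode a circuit computing
$N'(a_0)$, with outputs $o$. For $i\ge1$, let $E_i$ encode a circuit
computing $R_{i-1}(a_i,m_i)$, with output $\rho_i$. These circuits share
no gates. An equality of registers is written as two binary clauses per
bit. Let $T_0$ be the set of clauses of $b_0=o$.

For a literal $\ell$ and a CNF formula $\Phi$, we write
$U\wedge\ell\Rightarrow\Phi$ for the set of clauses
$\overline u\vee\overline\ell\vee D$ with $u\in U$ and $D\in\Phi$.

\begin{definition}
Level 0 consists of $E_0$. Level $i\ge1$ consists of $E_i$, the links of
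its sequencer, and the following groups of clauses, where $U_t$ are its
own flag sets.
\[
\begin{array}{ll@{\qquad}ll}
(1)&U_1\wedge\overline h_i\Rightarrow a_{i-1}=a_i&
(5)&U_5\wedge h_i\Rightarrow a_{i-1}=m_i\\
(2)&U_2\wedge\overline h_i\Rightarrow T_{i-1}&
(6)&U_6\wedge h_i\Rightarrow T_{i-1}\\
(3)&U_3\wedge\overline h_i\Rightarrow m_i=b_{i-1}&
(7)&U_7\wedge h_i\Rightarrow b_i=b_{i-1}\\
(4)&U_4\wedge\rho_i\Rightarrow h_i&
(8)&\overline h_i\vee\rho_i
\end{array}
\]
Formula $M$ consists of all levels, the clauses $\overline c\vee T$ for
$T\in T_n$, and the unit clause $c$, where $c$ is a new variable.
\end{definition}

The clauses of $T_i$ occur in $M$ only with extra literals: in groups
(2) and (6) of level $i+1$ or, if $i=n$, together with $\overline c$. We
call these clauses of $M$ the \textbf{guarded $i$-goals}.

\begin{proposition}
\label{prop:model}
With either sequencer, $b_n$ is a local optimum in every point
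satisfying $M$.
\end{proposition}

\section{Hardness Of The Witness Problem}
\label{sec:hard}
The next proposition is the core of the paper. The lines derived for
level $i-1$ are re-used by level $i$, which keeps the derivation short.

\begin{proposition}
\label{prop:cert}
The following can be built in polynomial time from $N$ and $V$.
\begin{itemize}
\item[a)] With the ticket sequencer, a strict certificate for all
  clauses of $M$ that uses only A1, A3 and Join. All its order
  constraints are empty.
\item[b)] With the chain sequencer, an ordered certificate for $\{c\}$
  in $M$, and an ordered certificate for all clauses of the formula
  $M\setminus\{c\}$.
\end{itemize}
No parameter of $N,V$ is a pivot or occurs in a conditional.
\end{proposition}

\begin{theorem}
\label{thm:main}
The complexity of \Wit\ for each class of certificates is as follows.
\begin{center}
\upshape
\begin{tabular}{l|c|c}
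 &~robust~&~arbitrary order constraints~\\\hline
tree-like & polynomial & polynomial\\
ordered & polynomial & PLS-complete\\
strict &~PLS-complete~& PLS-complete\\
all (safe)~& PLS-complete & PLS-complete
\end{tabular}
\end{center}
Hardness holds with $Y=\emptyset$. For ordered certificates it holds
with $|G|=1$. For strict robust certificates it holds with $G=F$, that
is, for proofs that $F$ is satisfiable.
\end{theorem}

\textbf{Skolem circuits} for a true formula $\forall Y\exists X[F]$ map
every $y$ to some $x$ with $F(x,y)=1$.

\begin{proposition}
\label{prop:skolem}
One can build, in time polynomial in $k$, a true formula
$\forall Y\exists X[F_k]$ and a strict robust certificate for all
clauses of $F_k$ with the following property. These formulas have Skolem
circuits of polynomial size if and only if every problem of PLS is
solved by circuits of polynomial size.
\end{proposition}

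So, unless PLS has polynomial-size circuits, these formulas have no
polynomial-size proofs in any system with polynomial-time extraction of
Skolem circuits. This includes QRAT satisfaction proofs~\cite{hsb}.

\section{D-sequents And The Calculus \Gone}
\label{sec:g1}
We now allow auxiliary clauses and variables. As in QRAT satisfaction
proofs, adding a clause is free and removing one must be justified.

\begin{definition}
A \textbf{D-proof} of the redundancy of $G$ in $\exists X[F(X,Y)]$ is a
sequence of CNF formulas $F=F^0,\dots,F^l=F\setminus G$ in which all
variables outside $Y$ count as quantified. Each $F^{j+1}$ is either a
superset of $F^j$, or is obtained by removing a set of clauses for which
a certificate with respect to $F^j$ is supplied.
\end{definition}

Fix an assignment to $Y$. By Proposition~\ref{prop:sound}, if $F^{j+1}$
is satisfiable under it, then so is $F^j$. Hence a D-proof establishes
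the validity of
\[
\Red(F,G):\qquad (F\setminus G)(X,Y)\ \rightarrow\ \exists X[F(X,Y)],
\]
which is equivalent to the redundancy of $G$.

The system \Gone~\cite{kp,kra} is the dag-like sequent calculus for
quantified Boolean formulas, restricted to formulas without quantifier
alternation. It polynomially simulates Extended Frege (EF), and the
converse is open.

\begin{theorem}
\label{thm:g1}
A D-proof of the redundancy of $G$ in $\exists X[F]$ can be transformed
in polynomial time into a \Gone-proof of $\Red(F,G)$, and conversely.
The converse needs only ordered certificates and does not use Subst.
\end{theorem}

\begin{remark}
A CNF formula $\Phi(Y)$ is unsatisfiable if and only if the clause $x$
is redundant in $\exists x[\Phi\wedge\overline x\wedge x]$. Used in this
way as a refutation system, D-proofs are polynomially equivalent to
\Gone. So they are also equivalent to linear dominance~\cite{kt} and
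implicit resolution~\cite{fgpr,pt}.
\end{remark}

\appendix
\section*{Appendix}
The proofs are grouped by section. Lemmas precede the proofs that use
them.

\section*{Propositions of Section~\ref{sec:der}: Derivations And
Certificates}
Let $p$ be admissible for a line $S=((q,H)\to C)$ of a safe derivation.
We define a \emph{start point} $p_0$ and a \emph{call list}
$S_1,\dots,S_k$, where $S_i=((q_i,H_i)\to C_i)$.

If $p$ satisfies $C$, then $p_0=p$ and the list is empty. Otherwise $S$
was not obtained by A1. Nor was it obtained by A2, since then $p$ would
falsify $B\in H$. The remaining cases are these.
\begin{itemize}
\item Join: $p_0=p$, and the list has the one premise whose conditional
  $p$ extends.
\item Subst: $p_0=p$, and the list is the list of premises.
\item A3: $p_0$ is $p$ with the pivot flipped, and the list is the list
  of premises.
\end{itemize}
In all cases
\begin{equation}
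\label{eq:start}\tag{$*$}
\Fls(p_0)\subseteq(\Fls(p)\setminus\{C\})\cup\{C_1,\dots,C_k\}.
\end{equation}
For Join and Subst this holds because $C_k=C$. For A3, the flip
satisfies $C$. If it falsifies a clause $D$ that was true, then $D$ and
$C$ have opposite literals of the pivot. All their other literals are
false in $p$, so they are resolvable on the pivot.

We treat an instance of \Wit\ as one more line, the \emph{root}. Its
start point is the input point and its call list is the list of the
certificate. For the root, $\Fls(p_0)\subseteq G=\{C_1,\dots,C_k\}$.

Call a point $r$ \emph{$i$-good} if it differs from $p_0$ only on
$\Piv(S_1)\cup\dots\cup\Piv(S_i)$ and
$\Fls(r)\subseteq\Fls(p_0)\setminus\{C_1,\dots,C_i\}$. The point $p_0$
is 0-good.

\begin{lemma}
\label{lem:good}
An $i$-good point $r$ with $i<k$ is admissible for $S_{i+1}$, and every
repair of $r$ for $S_{i+1}$ is $(i+1)$-good. A $k$-good point is a
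repair of $p$ for $S$. For the root, it is a solution of \Wit.
\end{lemma}
\begin{pf}
The point $p$ extends $q_{i+1}$. By safety, so does $r$. Suppose that
$r$ falsifies $B\in H_{i+1}$. Since $r$ is $i$-good, $B\in\Fls(p_0)$ and
$B$ is none of $C_1,\dots,C_i$. By consistency, it is none of
$C_{i+1},\dots,C_k$. For the root this is already a contradiction.
Otherwise \eqref{eq:start} gives $B\in\Fls(p)$, while
$H_{i+1}\subseteq H\cup\{C_1\}$ gives $B\in H$. This contradicts the
admissibility of $p$. The other claims follow from the definitions and
\eqref{eq:start}, since all pivots lie in $X$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:sound}]
Use induction on lines. Starting from $p_0$, take repairs for
$S_1,\dots,S_k$ in turn. By Lemma~\ref{lem:good} they exist, and the
last point is a repair of $p$. The same argument at the root turns any
point satisfying $F\setminus G$ into a point satisfying $F$ with the
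same values on $Y$.
\end{pf}

\section*{Propositions of Section~\ref{sec:wit}: The Witness Problem}
\begin{pf}[Proof of Proposition~\ref{prop:pls}]
A \emph{frame} is a tuple $(S,p,i,r)$. Here either $S$ is a line and $p$
is admissible for it, or $S$ is the root and $p$ is the input point.
Moreover, $0\le i\le k$ and $r$ is $i$-good for the call list
$S_1,\dots,S_k$ of $S,p$. A \emph{stack} is a sequence of frames that
starts with a root frame and in which every frame $(S,p,i,r)$ but the
last has $i<k$ and is followed by a frame $(S_{i+1},r,\cdot,\cdot)$.

If the derivation has $L$ lines, a stack has at most $L+1$ frames.
Being a stack can be checked in polynomial time. The stacks are the
feasible strings. The initial one has only the root frame, with $i=0$
and $r=p_0$.

Let $(S,p,i,r)$ be the last frame. The next stack is defined as follows.
If $i<k$, append the frame $(S_{i+1},r,0,r_0)$, where $r_0$ is the start
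point of $S_{i+1},r$. If $i=k$ and $S$ is not the root, delete the last
frame, increase the counter of the previous frame by one, and replace
its fourth component by $r$. By Lemma~\ref{lem:good}, both operations
yield stacks. If $i=k$ and $S$ is the root, leave the stack unchanged.
In that case $r$ is a solution.

Write down the numbers $i+1$ for all frames in order and pad with zeros
on the right to length $L+1$. Read the result as a number in base
$|F|+4$. Both operations increase this value. So every local optimum
contains a solution.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:easy}]
a) Run the search just described from the initial stack. In a tree-like
certificate, a frame is appended at most once for each line.

b) Find a suitable variable order by topological sorting. Let $\mu(S)$
be the first variable of $\Piv(S)$, and $\infty$ if this set is empty.
Write $S\prec S'$ if $\mu(S)<\mu(S')$, or if $\mu(S)=\mu(S')$ and $S$
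comes later in the derivation than $S'$. If $S'$ is a premise of $S$,
then $S\prec S'$.

We maintain a point $p$ and a set of \emph{pending} lines such that
\begin{enumerate}
\item every clause falsified by $p$ is the target of a pending line;
\item $p$ extends the conditional of every pending line;
\item every variable in the conditional of a pending line precedes
  $\mu(S)$ for every pending line $S$.
\end{enumerate}
Initially $p$ is the input point and the pending lines are those of the
list of the certificate. A step removes the $\prec$-least pending line
$S$. If $p$ satisfies its target, nothing else is done.

Otherwise $S$ was not obtained by A1, by condition 2. It was not
obtained by A2 either. Indeed, by robustness, $B$ would have only free
variables and so would lie in $F\setminus G$. The free variables never
change, so $B$ is still true. Subst does not occur in a robust
derivation. Two cases remain.

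If $S$ was obtained by A3, flip the pivot and make the premises pending.
By condition 3, the pivot occurs in no pending conditional. The
conditionals and pivot sets of the premises are subsets of those of $S$.
Together with \eqref{eq:start}, this preserves conditions 1--3.

If $S$ was obtained by a join at $w$, make pending the premise whose
conditional $p$ extends. Both premises assign $w$, so $w<\mu(S)$. By the
choice of $S$, the variable $w$ precedes $\mu(S')$ for all pending $S'$.
Again conditions 1--3 are preserved.

The removed lines form a strictly $\prec$-increasing sequence. So after
at most $L$ steps no line is pending, and then $p$ satisfies $F$.
\end{pf}

\section*{Propositions of Section~\ref{sec:formula}: A Formula That
Performs Local Search}
\begin{pf}[Proof of Proposition~\ref{prop:model}]
If the goals and links of a sequencer are true, every $U_t$ has a true
flag. This is immediate for the chain sequencer. In the ticket
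sequencer, at most six flags of $U_1\cup\dots\cup U_6$ are true, and
each satisfies just one of the seven goals. Hence $u_*=1$, and the links
give true flags in $U_6,\dots,U_1$.

Fix a point satisfying $M$. We show by induction that if it satisfies
$T_i$, then $R_i(a_i,b_i)$ holds. For $i=0$, we have $b_0=N'(a_0)$ and
\eqref{eq:R} applies. Let $i\ge1$. Every phase of level $i$ has a true
flag. Suppose that $h_i=0$. Groups (1)--(3) and the induction hypothesis
give $R_{i-1}(a_i,m_i)$. Then $\rho_i=1$ and a clause of (4) is false.
So $h_i=1$. Now (8) gives $R_{i-1}(a_i,m_i)$, and groups (5)--(7) with
the induction hypothesis give $R_{i-1}(m_i,b_i)$. By \eqref{eq:R},
$R_i(a_i,b_i)$ holds.

Since $c=1$, the point satisfies $T_n$. So $b_n$ is a local optimum.
\end{pf}

\section*{Propositions of Section~\ref{sec:hard}: Hardness Of The
Witness Problem}
Let $P\subseteq X$ be disjoint from $\Vars(q)$. We write $q\vdash_P C$
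if we have built a strict derivation, by A1, A3 and Join, of a line
$S=((q',\emptyset)\to C)$ with $q'\subseteq q$ and $\Piv(S)\subseteq P$.
One may enlarge $q$ and $P$ as long as they stay disjoint. By A1,
$q\vdash_P C$ whenever $q$ satisfies $C$. We use three derived rules.
\begin{description}
\item[Flip.] Let $v\in P$ occur in $C$. If $q\vdash_P D$ for every $D$
  resolvable with $C$ on $v$, then $q\vdash_P C$. This is A3.
\item[Split.] If $q\cup\{w=0\}\vdash_P C$ and $q\cup\{w=1\}\vdash_P C$,
  then $q\vdash_P C$. Join the two lines, unless one of them already
  omits $w$.
\item[Drop.] If $\ell\in C$ and $q\cup\{\overline\ell\}\vdash_P C$, then
  $q\vdash_P C$. This is Split with an A1 line.
\end{description}

\begin{lemma}
\label{lem:gate}
Let $P$ contain the gates of $E_i$. If $q\vdash_P D$ for every clause
$D\notin E_i$ containing such a gate, then $q\vdash_P C$ for every
$C\in E_i$.
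\end{lemma}
\begin{pf}
Treat the gates in reverse topological order, and apply Flip to each
clause of a gate at the variable of that gate. Two clauses of the same
gate have opposite literals of an input, so they are not resolvable on
the gate. Any other clause with this variable belongs to a later gate or
lies outside $E_i$.
\end{pf}

Let $W_i$ consist of the gates of $E_i$ and, if $i\ge1$, the flags and
the switch of level $i$. The next lemma says that a level can be
repaired by switching it off.

\begin{lemma}
\label{lem:reset}
Let $W_i\subseteq P$. With either sequencer, if $q\vdash_P D$ for every
guarded $i$-goal $D$, then $q\vdash_P C$ for every clause $C$ of
level~$i$.
\end{lemma}
\begin{pf}
For $i=0$ this is Lemma~\ref{lem:gate}. Let $i\ge1$. For $t=7,\dots,1$
and $u\in U_t$, apply Flip at $u$ to every clause containing
$\overline u$. This is possible because a clause containing $u$
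positively is a guarded $i$-goal or a link with a negated flag of a
later phase. We have now covered the links and groups (1)--(7). The
clauses containing $h_i$ positively are in (1)--(4), so Flip at $h_i$
covers (8). Outside $E_i$, the gates of $E_i$ occur only in (4) and (8).
So Lemma~\ref{lem:gate} covers $E_i$.
\end{pf}

Let $P_i$ consist of $W_0,\dots,W_i$ and the bits of
$a_0,\dots,a_{i-1}$, $b_0,\dots,b_i$, $m_1,\dots,m_i$. Let $Q_i$ be
$P_i$ without the flags of level $i$.

Every guarded $i$-goal has a \emph{context}, which is an assignment to
variables of level $i+1$. For a clause of group (2), the context sets
$h_{i+1}=0$ and all flags of $U_3$ to 0. For a clause of group (6), it
sets $h_{i+1}=1$ and the flag of $U_7$ to 0. Both contexts satisfy
groups (3) and (7) of level $i+1$, which are the groups that read $b_i$.
For $i=n$ the context is empty. Consider the statement
\[
(\mathrm{I}_i)\qquad r\vdash_{P_i}C\quad\text{for every guarded $i$-goal
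$C$ and its context $r$.}
\]
Statement $(\mathrm{I}_0)$ follows by Flip at the bit of $b_0$ in $C$.
Indeed, $r$ satisfies groups (3) and (7) of level 1. A guarded 0-goal
with the opposite literal of this bit also has the opposite literal of
the corresponding bit of $o$, so it is not resolvable with $C$.

\begin{lemma}
\label{lem:phase}
Let $i\ge1$ and assume $(\mathrm{I}_{i-1})$. Let $r$ be the context of a
guarded $i$-goal. For $1\le t\le7$, let $z_t$ set to 0 all flags of
level $i$ in phases after $t$. Then $r\cup z_t\vdash_{Q_i}D$ for every
clause $D$ in group $(t)$ of level $i$. The assumption
$(\mathrm{I}_{i-1})$ is used only for $t=2,6$.
\end{lemma}
\begin{pf}
Let $t=4$, and apply Flip at $h_i$. Groups (5)--(7) are satisfied by
$z_4$. Clause (8) is not resolvable with $D$, because of $\rho_i$. No
other clause contains $\overline h_i$.

Otherwise put $s=0$ if $t<4$ and $s=1$ if $t>4$. Let
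$q=r\cup z_t\cup\{h_i=s\}$ and $P=Q_i\setminus\{h_i\}$. The value
$h_i=s$ falsifies a literal of $D$, so by Drop it suffices to show
$q\vdash_P D$. As above, two clauses from the same group of equalities
are never resolvable on a register bit.

\emph{Case $t=1,5$.} The assignment $q$ satisfies groups (2) and (6). By
Lemma~\ref{lem:reset}, $q\vdash_{W_{i-1}}C$ for all clauses $C$ of level
$i-1$. Apply Flip at the bit of $a_{i-1}$ in $D$. Outside level $i-1$
and group $(t)$, this bit occurs only in group $(6-t)$, which is
satisfied by $h_i=s$.

\emph{Case $t=2,6$.} Here $D$ is a guarded $(i-1)$-goal and $q$ contains
its context. Apply $(\mathrm{I}_{i-1})$.

\emph{Case $t=3$.} The assignment $q$ satisfies (4), (5) and (8). By
Lemma~\ref{lem:gate}, $q\vdash_P C$ for all $C\in E_i$. Apply Flip at
the bit of $m_i$ in $D$. Outside (3), this bit occurs only in (5)
and~$E_i$.

\emph{Case $t=7$.} Apply Flip at the bit of $b_i$ in $D$. Outside (7),
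this bit occurs only in groups (3) and (7) of level $i+1$, which $r$
satisfies.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:cert}]
\emph{Part a).} We derive $(\mathrm{I}_i)$ from $(\mathrm{I}_{i-1})$.
Let $C$ be a guarded copy of the goal $u_{j1}\vee\dots\vee u_{j7}$ of
level $i$, with context $r$. List the 36 flags of level $i$ outside this
goal as $w_1,\dots,w_{36}$, later phases first. For $e\le36$, let
$\sigma_e$ set $w_1,\dots,w_{e-1}$ to 0 and $w_e$ to 1. Let
$\sigma_{37}$ set all 36 flags to 0.

Fix $e$. Let $t$ be the phase following that of $w_e$, and let $t=1$ if
$e=37$. Then $\sigma_e$ sets to 0 all listed flags in phases
$t,\dots,7$. So
\[
q=r\cup\sigma_e\cup\{u_{jt'}=0: t'>t\}
\]
contains $r\cup z_t$. It also satisfies all links containing
$\overline u_{jt}$: those of the first type by $u_{j't}=0$, and the one
of the second type by $w_e=1$. The other clauses containing
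$\overline u_{jt}$ lie in group $(t)$ and are covered by
Lemma~\ref{lem:phase}. Flip at $u_{jt}$ gives
$q\vdash_{Q_i\cup\{u_{jt}\}}C$. Drop removes the values $u_{jt'}=0$,
after which we may enlarge the pivot set:
\[
r\cup\sigma_e\vdash_{Q_i\cup\{u_{j1},\dots,u_{j7}\}}C
\qquad(e=1,\dots,37).
\]
This pivot set contains no $w_e$. Split at $w_{36},\dots,w_1$ now gives
$r\vdash_{P_i}C$, which proves $(\mathrm{I}_i)$.

By $(\mathrm{I}_n)$, $\emptyset\vdash_X C$ for every guarded $n$-goal
$C$. Flip at $c$ gives $\emptyset\vdash_X c$. Now apply
Lemma~\ref{lem:reset} with $q=\emptyset$ and $P=X$ for $i=n,\dots,0$.
Each application supplies the hypothesis of the next, since the guarded
$(i-1)$-goals belong to level $i$. We obtain
$(\emptyset,\emptyset)\to C$ for every $C\in M$, and these lines are
consistent in any order.

The lines for $(\mathrm{I}_{i-1})$ are derived once and then re-used.
Given them, the passage to $(\mathrm{I}_i)$ adds a number of lines
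bounded by a fixed polynomial in the size of $M$. So the construction
takes polynomial time.

\smallskip
\emph{Part b).} Order the variables as follows. First comes $c$. Then,
for $i=n,\dots,1$, come the variables $u_7,\dots,u_1,h_i$ of level $i$.
All other variables come last.

The lines built for $(\mathrm{I}_0)$, and in Lemma~\ref{lem:phase} for
$t\ne2,6$, respect this order. Indeed, for $t=4$ the conditionals assign
flags of level $i$ and the pivot is $h_i$. For odd $t$, the conditionals
assign only flags and switches of levels $i$ and $i+1$, and the pivots
are register bits, gates or members of $W_{i-1}$. For $(\mathrm{I}_0)$,
the pivots are register bits and the conditionals assign only flags and
a switch.

Write a guarded $i$-goal, $i\ge1$, as $C=\gamma\vee u_t$, where $\gamma$
consists of the extra literals, and let $r$ be its context. By induction
on $i$, we build an ordered derivation of a line $S$ with target $C$,
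conditional contained in $r$, and $\Piv(S)\subseteq P_i$. Its order
constraint will contain only
\begin{itemize}
\item links of levels at most $i$,
\item guarded $i'$-goals with $i'<i$, and
\item clauses $\gamma\vee u_{t'}$ with $t'<t$.
\end{itemize}

Apply A3 to $C$ with pivot $u_t$. The clauses resolvable with $C$ are
those of group $(t)$ and the links $\overline u_t\vee u_{t'}$ with
$t'<t$. For group $(t)$ use Lemma~\ref{lem:phase} if $t\ne2,6$. If
$t=2,6$, use the lines already built for the guarded $(i-1)$-goals, with
$h_i$ removed from their conditionals by joins with A1 lines. For the
links, A2 gives
\[
(\neg\gamma,\{\gamma\vee u_{t'}\})\to\overline u_t\vee u_{t'}.
\]

List the lines for group $(t)$ first. If $t=2,6$ and $i\ge2$, their
targets are the seven goals of level $i-1$ with the same extra literals,
and we list them by increasing phase. In all other cases their order
constraints are empty. By the induction hypothesis, no order constraint
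in the resulting list contains $C$, its own target or a later target.
All conditionals are subsets of the assignment
$r\cup\neg\gamma\cup z_t$. So the list is consistent and A3 applies. The
pivots of the new line lie in $Q_i\cup\{u_t\}$, and they follow all
variables of that assignment.

Remove the literals of $\neg\gamma$ from the conditional by joins with
A1 lines. Remove each value $u_{t'}=0$, $t'>t$, by a join with the A2
line
\[
(\{u_{t'}=1\},\{\overline u_{t'}\vee u_t\})\to C.
\]
These joins only shrink the conditional and add no pivots. The result is
the required line $S$.

Finally, apply A3 to the clause $c$, listing the lines for the guarded
$n$-goals by increasing phase. Their conditionals are empty and their
order constraints do not contain $c$. This gives the certificate for
$\{c\}$. Its size is bounded as in part a).

In $M\setminus\{c\}$, no clause contains $c$ positively. So Flip at $c$
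covers the guarded $n$-goals, and Lemma~\ref{lem:reset} covers all
levels as in part a). All conditionals in this derivation are empty, so
it is ordered.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Propositions~\ref{prop:pls} and~\ref{prop:easy}.
For hardness, take $N,V$ without parameters. With the ticket sequencer,
use Proposition~\ref{prop:cert}a), $G=M$ and any point. With the chain
sequencer, use Proposition~\ref{prop:cert}b) and $G=\{c\}$. In this case
the input point gives the gates their correct values and sets all other
variables to 0. It satisfies $M\setminus\{c\}$, since every clause there
outside $E_0,\dots,E_n$ contains a negated flag, a negated switch or
$\overline c$. In both cases, a solution of \Wit\ contains a local
optimum by Proposition~\ref{prop:model}.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:skolem}]
Let $N,V$ be universal circuits that read from $Y$ a description of
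length at most $k$ of an instance of Definition~\ref{def:lo}, padded to
$n=k$. A malformed description is read as $V\equiv0$. Let $F_k$ be the
corresponding formula $M$ with the ticket sequencer, and take the
certificate of Proposition~\ref{prop:cert}a). By
Proposition~\ref{prop:model}, Skolem circuits for $F_k$ find local
optima of all such instances. Conversely, by
Proposition~\ref{prop:pls}, polynomial-size circuits for PLS give
polynomial-size circuits for \Wit. Fixing the formula and the
certificate turns them into Skolem circuits.
\end{pf}

\section*{Propositions of Section~\ref{sec:g1}: D-sequents And The
Calculus \Gone}
We use the following results on the theories $S^1_2$, $T^1_2$ and
$S^2_2$ of bounded arithmetic, taken with symbols for all
polynomial-time functions. A $\Sigma^q_1$-formula is a quantified
Boolean formula whose quantifiers are existential and occur positively.
\emph{Reflection} for a proof system is the sentence stating that every
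$\Sigma^q_1$-formula it proves is true under all assignments.
\begin{description}
\item[B1.] $T^1_2$ proves reflection for \Gone. If $T^1_2$ proves
  reflection for a proof system, then proofs of $\Sigma^q_1$-formulas in
  that system can be transformed into \Gone-proofs in polynomial time
  (\cite{kp}, \cite[Section 9.3]{kra}).
\item[B2.] Every $\forall\Sigma^b_2$-sentence provable in $S^2_2$ is
  provable in $T^1_2$~\cite{buss90}.
\item[B3.] Suppose that $T^1_2$ proves
  $\forall w\,\exists x\,\varphi(w,x)$, where $\varphi$ is a
  polynomial-time predicate and $x$ has polynomially bounded length.
  Then there are polynomial-time functions $N,V,\Out$ such that $S^1_2$
  proves that $\varphi(w,\Out(w,s))$ holds for every local optimum $s$
  of $N(w,\cdot),V(w,\cdot)$. This is the witnessing theorem
  of~\cite{bk} as formalized in~\cite{bb}, with feasibility removed as
  explained after Definition~\ref{def:lo}.
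\item[B4.] If $S^1_2$ proves that a polynomial-time predicate always
  holds, then its propositional translations have EF proofs
  constructible in polynomial time~\cite{cook,buss86}. EF is
  polynomially equivalent to extended resolution~\cite{kra}.
\end{description}

The next lemma is the version for $\Sigma^q_1$-formulas of the argument
used for refutations in~\cite{kt,fgpr,pt}.

\begin{lemma}
\label{lem:nf}
From a \Gone-proof of $\Red(F,G)$ one can compute in polynomial time
circuits $N,V,\Out$ with parameters $X',Y$, where $X'$ is a copy of $X$,
and an EF proof of
\[
(F\setminus G)(X',Y)\ \wedge\ V(N(s))\le V(s)\ \rightarrow\
F(\Out(s),Y).
\]
\end{lemma}
\begin{pf}
By B1, $T^1_2$ proves that for all $\pi,F,G,x',y$ there is $x$ with the
following property: if $\pi$ is a \Gone-proof of $\Red(F,G)$ and
$(x',y)$ satisfies $F\setminus G$, then $(x,y)$ satisfies $F$. Apply B3
and B4, and substitute the bits of the given $\pi,F,G$. The hypothesis
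on $\pi$ then has no free inputs, and EF proves it by evaluation. For a
fixed CNF formula, EF proves clause by clause that the circuit
evaluating it agrees with the formula itself.
\end{pf}

\begin{lemma}
\label{lem:res}
Let $A$ be a CNF formula and $C\notin A$ an $X$-clause. A resolution
refutation of $A$ restricted by $\neg C$ can be transformed in
polynomial time into a certificate for $\{C\}$ in $A\cup\{C\}$ that uses
only A2 and Join.
\end{lemma}
\begin{pf}
We may assume that the refutation has no tautologies and no weakenings.
For each of its clauses $D$ we derive a line $(\neg D,H)\to C$ with
$H\subseteq A$. An initial clause has the form $D=B_{\neg C}$ with
$B\in A$. For $q=\neg D$ we have $B_q\subseteq C=C_q$, so A2 applies. A
resolution step becomes a join, and the empty clause yields an empty
conditional.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:g1}]
\emph{From D-proofs to \Gone.} Being admissible, being a repair and
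being $i$-good are polynomial-time predicates. The proof of
Lemma~\ref{lem:good} only compares explicitly listed sets, so it goes
through in $S^1_2$. The statement ``for each of the first $j$ lines,
every admissible point has a repair'' is $\Pi^b_2$. Its induction step
is a length induction on the $\Sigma^b_1$-statement ``there is an
$i$-good point''. Since $S^2_2$ has $\Pi^b_2$ length induction, it
proves Proposition~\ref{prop:sound}.

One more $\Sigma^b_1$ length induction, from $F^l$ down to $F^0$, proves
reflection for D-proofs. This is a $\forall\Sigma^b_1$-sentence, so
$T^1_2$ proves it by B2. Now B1 gives the transformation.

\smallskip
\emph{From \Gone\ to D-proofs.} We build the D-proof backwards, from
$F\setminus G$ to $F$. In this direction, clauses may be discarded
freely, and a set of clauses may be added if it has a certificate in the
enlarged formula. The following additions have ordered certificates
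without Subst.
\begin{enumerate}
\item The clauses defining a gate or an extension variable, if this
  variable is quantified and does not occur in the current formula. No
  two of them are resolvable on it, so A3 applies with no premises.
\item An $X$-clause $C$, given an EF proof that the current formula
  implies $C$. Convert the proof into an extended resolution refutation
  of the current formula restricted by $\neg C$. Add the definitions of
  its extension variables, chosen fresh, by item 1. Then apply
  Lemma~\ref{lem:res}.
\item The formula $M$ with the chain sequencer, if all its variables
  other than the parameters are fresh. Add $M\setminus\{c\}$ and then
  $c$, by Proposition~\ref{prop:cert}b). The certificates remain valid
  because no old clause contains any of their pivots.
\end{enumerate}

Take $N,V,\Out$ from Lemma~\ref{lem:nf}. Starting from $F\setminus G$,
add $X'=X$ by item 1 and the $X'$-clauses of $(F\setminus G)(X',Y)$ by
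item 2. Discard everything except $(F\setminus G)(X',Y)$. Add $M$ for
$N,V$ with parameters $X',Y$ by item 3. The original variables $X$ no
longer occur. So, by item 1, we can add a circuit computing $\Out(b_n)$
whose outputs are these variables.

The three facts \eqref{eq:R} are provable in $S^1_2$ for arbitrary
circuits $N,V$, so B4 gives EF proofs of them. At each level, the proof
of Proposition~\ref{prop:model} uses only these facts, a tautology of
constant size about the sequencer, and the substitution of equal inputs
into circuits. Hence we can construct in polynomial time an EF proof
that $M$ implies $V(N(b_n))\le V(b_n)$. Together with
Lemma~\ref{lem:nf}, this gives an EF proof that the current formula
implies $F(X,Y)$.

Add the $X$-clauses of $F$ by item 2. The other clauses of $F$ belong to
$F\setminus G$ and have never been discarded. Discarding all clauses
outside $F$ completes the construction.
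\end{pf}

\end{document}
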